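# Quasi-Polynomial Approximation Schemes for the Black and White Traveling Salesman Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Black and White Traveling Salesman Problem* (BWTSP), the black vertices cut a tour into chains, each of which may contain at most $Q$ white vertices and have length at most $L$. This article gives two randomized quasi-polynomial time approximation schemes for feasible undirected instances in metrics of fixed doubling dimension, such as the Euclidean plane. The first allows arbitrary $Q$, $L$ and black vertices. It finds a tour within a factor $1+\varepsilon$ of optimal that satisfies every cardinality constraint exactly, and in which at most an $\varepsilon$ fraction of the chains are longer than $(1+\varepsilon)L$. The second has no such exceptional chains, provided the black vertices occupy polylogarithmically many locations. It applies to unit demand vehicle routing with a limited fleet and a route length bound. Two hardness results delimit these guarantees. The BWTSP is APX-hard on stars, even when $L=\infty$. It is also APX-hard in three-dimensional Euclidean space if all chains must have length at most $\rho L$, for any constant $\rho\ge1$.

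**Key words:** Traveling salesman problem, vehicle routing problem, approximation scheme, doubling dimension, hardness of approximation.

---

Consider a complete undirected graph whose vertex set $V$, of cardinality $n$, consists of a set $B$ of at least two *black vertices* and a set $W$ of *white vertices*. The black vertices divide any tour (Hamiltonian cycle) into $|B|$ *chains*. The *size* of a chain is its number of white vertices. The *Black and White Traveling Salesman Problem* (BWTSP) asks for a shortest tour in which i) every chain has size at most $Q$ (*cardinality constraints*), and ii) every chain has length at most $L$ (*length constraints*). We write $z^*$ for the optimal value. The distances $c$ are symmetric and satisfy the triangle inequality, and several vertices may share a location. The *doubling dimension* is at most $d$, a positive integer, if every ball can be covered by $2^d$ balls of half its radius. Points of $\mathbb R^k$ under any norm have $d=O(k)$.

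Ghiani, Laporte and Semet (2005) describe applications to aircraft maintenance and to fiber ring design. The model contains the *Traveling Salesman Problem* (TSP), and the bipartite TSP when $Q=1$ and $|B|=|W|$. When all black vertices lie at one depot, it is the unit demand *Vehicle Routing Problem* (VRP) with at most $|B|$ vehicles.

Most work on the BWTSP is computational. Ghiani, Laporte and Semet (2005) solve Euclidean instances by branch-and-cut, and other formulations are studied by Muter (2015) and by Gouveia, Leitner and Ruthmair (2017). Bhattacharya, Hu and Kononov (2007) obtain the approximation ratio $4-3/(2Q)$ for metric instances with $L=\infty$.

More is known about special cases. The TSP has approximation schemes in Euclidean spaces (Arora 1998) and in doubling metrics (Talwar 2004, Bartal, Gottlieb and Krauthgamer 2016). For the unit demand VRP with an unlimited fleet and $L=\infty$, Zhao and Xiao (2026) obtain the ratio 2 in general metrics, and Mathieu and Zhou (2023) give a polynomial scheme on trees. Quasi-polynomial schemes for that problem are due to Das and Mathieu (2015) in Euclidean spaces and to Jayaprakash and Salavatipour (2023) in doubling metrics. A faster planar scheme by Sitters is reported in Wang (2026). Monroe and Mount (2021) give a scheme for minimizing the longest route in the plane with a constant number of uncapacitated vehicles.

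The schemes of Das and Mathieu and of Jayaprakash and Salavatipour round the loads and absorb the errors in additional routes. In the BWTSP no chain can be added, and when $|W|=Q|B|$ every chain must be exactly full. This changes the complexity of the problem: we show that on a star, where the VRP with an unlimited fleet is trivial, the BWTSP is APX-hard.

The purpose of this article is to show that in fixed doubling dimension the BWTSP nevertheless has randomized quasi-polynomial schemes with no violation of $Q$. They relax $L$ by a factor $1+\varepsilon$, apart from an $\varepsilon$ fraction of exceptional chains which can be avoided when there are few black locations. The random cells and portals come from Arora and Talwar. The geometric rounding of loads and the removal of a cheap interval of customers come from Das and Mathieu, and the cutting of a list into intervals comes from Haimovich and Rinnooy Kan (1985). The new step is to group subpaths according to where their white vertices are concentrated, and to record only the exact *total* size of each group. Exchanges within a group then restore every individual size at little cost.

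Section 1 develops a relaxed formulation based on these exchanges. Section 2 presents the algorithm and its two guarantees. Section 3 proves the hardness results, and Section 4 concludes.

## 1. Formulation and exchange properties

Let $\Delta$ be the largest distance. We assume $\Delta>0$, since the problem is otherwise trivial. A feasible instance satisfies $\Delta\le z^*\le |B|L$. Given a precision $\gamma\in(0,1]$, define

$$\beta=8\cdot4^d,\qquad h=1+\lceil 2\log_2 n\rceil,\qquad \eta=\frac1{\lceil 36(\beta h+1)/\gamma\rceil},\qquad K=(32/\eta)^d .$$

Let $D_i=\eta^i\Delta$ for $0\le i\le h$, and let $D_{h+1}=D_h$. Note that $D_h\le\eta\Delta/n^2$.

### 1.1 Cells and portals

For each round $i=1,\dots,h$, choose and order a maximal set $N_i$ of vertices with pairwise distances greater than $D_i/4$. Draw $r_i$ uniformly from $[D_i/4,D_i/2]$, and assign every vertex to the first member of $N_i$ within distance $r_i$.

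Two vertices belong to the same *cell of level $i$* if their assignments agree in rounds $1,\dots,i$. The only cell of level 0 is $V$. The *children* of a cell are the cells of the next level that it contains, and a cell of level $h$ is regarded as its own only child. Fix a vertex $p(A)$ in each cell $A$. The *portals* of a cell are the vertices $p(A)$ of its children $A$.

For $u\ne v$, let $i(u,v)$ be the first level at which $u$ and $v$ lie in different cells, or $h$ if there is none. Define

$$c'(u,v)=c(u,v)+36D_{i(u,v)+1}. \tag{1}$$

**Lemma 1.** A cell of level $i$ has diameter at most $D_i$ and at most $K$ children. The function $c'$ satisfies the triangle inequality and exceeds $c$ by at most $\gamma\Delta$ on each edge. For any fixed set $P$ of at most $n$ edges,

$$\mathbb E\,[c'(P)-c(P)]\le\gamma\max\{c(P),\Delta/n\}. \tag{2}$$

**Proof.** The diameter bound follows from $r_i\le D_i/2$. The members of $N_{i+1}$ that receive vertices from a given cell of level $i$ lie in a ball of radius $2D_i$. This ball is covered by $K$ balls of radius $D_{i+1}/8$, each containing at most one member of $N_{i+1}$. Hence there are at most $K$ children.

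The triangle inequality follows from $i(u,w)\ge\min\{i(u,v),i(v,w)\}$. The bound on $c'-c$ follows from $36\eta\le\gamma$.

If $u$ and $v$ are assigned differently in round $i$, then $r_i$ lies between $c(p,u)$ and $c(p,v)$ for some $p\in N_i$ within distance $D_i/2$ of $u$ or $v$. There are at most $2\cdot4^d$ such vertices $p$, and each event has probability at most $4c(u,v)/D_i$. Therefore

$$\mathbb E\,D_{i(u,v)+1}\le D_h+\sum_{i=1}^{h-1}\frac{\beta c(u,v)}{D_i}D_{i+1}\le D_h+\beta\eta h\,c(u,v).$$

The left-hand side of (2) is thus at most $36\eta(\beta h\,c(P)+\Delta/n)$, and $36\eta(\beta h+1)\le\gamma$. □

### 1.2 Cardinality constraints

We work with walks in which some occurrences of vertices are marked as *served*, while the others are only passed through. Let $C$ be a cell of level $i\ge1$. A *piece* of $C$ is a directed walk between two portals of $C$, possibly equal, that serves only vertices of $C$. A family of pieces *covers* $C$ if it serves each vertex of $C$ exactly once.

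Cut a piece at its served black vertices. The first and last parts are its *runs*, and the other parts are its chains. A piece serving no black vertex consists of a single run. The size of a run or chain counts its served white vertices.

Let $\Lambda$ consist of the numbers $2D_h(1+\eta)^j$, $j=0,1,\dots$, up to the first one that is at least $74n\Delta$. Partition the nonnegative integers into consecutive *buckets* $[a,a+g]$, where $g=\lfloor\eta a/K\rfloor$. We use the following definitions.

- A *run label* is a triple $(q,\ell,A)$, where $q\in\{0,\dots,n\}$, $\ell\in\Lambda$, and $A$ is a child of $C$. A run *fits* it if the run has size $q$, has length at most $\ell$, and serves at least $q/K$ white vertices of $A$. The *class* of a run label is obtained by replacing $q$ with its bucket.
- A *label* of $C$ consists of an initial portal, a final portal, and a sequence of one or two run labels. A piece fits it if the piece has these ends and its runs fit these run labels. The *type* of a label is obtained by replacing its run labels with their classes.
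- The *signature* of a list of labels records the number of labels of each type and, for each class, the sum of the sizes $q$ of the run labels in that class.

The *allowance* of a run label $(q,\ell,A)$ of $C$ is

$$\ell^+=(1+3\eta)\ell+4D_{i+1}. \tag{3}$$

**Proposition 1.** Suppose that two lists of labels of $C$ have the same signature, and that we are given pieces covering $C$ and fitting the first list. In polynomial time they can be changed into pieces covering $C$ that have exactly the portals and run sizes of the second list. Every run then has length at most its allowance, and no chain has been altered.

**Proof.** Match the two lists type by type. Fix a class $([a,a+g],\ell,A)$. Let its runs be $R_1,\dots,R_N$, with present sizes $q_j$ and required sizes $q'_j$. All these sizes lie in $[a,a+g]$, and $\sum q_j=\sum q'_j$. If $g=0$, no change is needed.

Otherwise, each $R_j$ serves at least $a/K\ge g/\eta$ white vertices of $A$. Divide the first $g/\eta$ of them, in their order along $R_j$, into $1/\eta$ groups of $g$ vertices. The paths through these groups have total length at most $\ell$, so one of them has length at most $\eta\ell$. Stop serving this group, without changing the walk.

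Write the $N$ released groups one after another. Run $R_j$ now needs $g+q'_j-q_j$ vertices. These numbers lie in $[0,2g]$ and add up to $Ng$, so we can give the runs consecutive intervals of the list. Each interval meets at most three groups.

Run $R_j$ serves its interval by a closed detour from one of its vertices in $A$. The detour uses parts of at most three group paths and at most four other edges within $A$. Its length is at most $3\eta\ell+4D_{i+1}$. □

### 1.3 Plans

We now describe how the labels of a cell are assembled from those of its children. A *word* of a cell $C$ of level $1\le i<h$ is a sequence $(p,\lambda_1,\dots,\lambda_t,p')$ with $t\ge1$. Here $p$ and $p'$ are portals of $C$, and each $\lambda_j$ is a label of a child of $C$. Consecutive terms are joined, portal to portal, by *connecting edges*. A word of $V$ is a cyclic sequence of labels of children, joined in the same way, at least one of which has two run labels.

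List the connecting edges and run labels of a word in order, and cut between the two run labels of every $\lambda_j$ that has two. The resulting parts are *segments*. The first and last segments of a noncyclic word, which may coincide, are *open*. All other segments are *closed*. The size of a segment is the sum of the sizes of its run labels. Its *nominal length* is the sum of their allowances and of the lengths of its connecting edges.

A word is *valid* if its closed segments have size at most $Q$, and its open segments have size at most $n$ and nominal length at most $\max\Lambda$. A valid noncyclic word determines a label of $C$ with portals $p,p'$ and one run label $(q,\ell,A)$ for each open segment. Here $q$ is the size of the segment, $\ell$ is its nominal length rounded up in $\Lambda$, and $A$ is the child whose labels contribute most to $q$. Ties are broken in a fixed order.

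A *plan* gives a list of valid words to every cell of level less than $h$, with a single word for $V$, subject to the condition below. The *output* of a cell of level $1,\dots,h-1$ is the list of labels determined by its words. The output of a cell $C$ of level $h$ is fixed. It contains one label for each $v\in C$, with both portals equal to $p(C)$. This label has the run label $(1,2D_h,C)$ if $v$ is white, and two run labels $(0,2D_h,C)$ if $v$ is black. The condition is:

> For every cell $A\ne V$, the list of labels of $A$ occurring in the words of its parent has the same signature as the output of $A$.

The two lists need not agree in their individual sizes. The next two propositions show that plans nevertheless model tours accurately.

**Proposition 2.** From any plan one can construct in polynomial time a tour whose chains correspond one to one with the closed segments. Each chain has the size of its segment, and its length is at most the nominal length.

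**Proof.** Proceeding upward, we construct for each cell $C\ne V$ pieces that cover $C$ and fit its output. At level $h$, use the walks $p(C),v,p(C)$, with the middle vertex served.

For a cell $C$ of a smaller level, apply Proposition 1 to each child, so that its pieces have the portals and sizes required by the words of $C$. Join the pieces as these words prescribe. Each segment becomes a walk of exactly its size and at most its nominal length. Each child contributes exactly the prescribed number of white vertices to this walk, so the largest contributor supplies at least a fraction $1/K$ of them. The new pieces therefore fit the output of $C$. The closed segments become chains, which are never altered again.

At $V$ we obtain one closed walk serving every vertex once. Deleting its unserved occurrences lengthens no chain. □

**Proposition 3.** For every tour $H$ satisfying the cardinality constraints, there is a plan whose closed segments correspond one to one with the chains of $H$, such that the segment of a chain $P$ has nominal length at most $(1+\gamma)c'(P)$.

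**Proof.** Orient $H$. Every cell $C$ of level $1,\dots,h-1$ is a proper subset of $V$. Give it one word for each maximal subpath of $H$ in $C$. This word lists the labels of the successive subpaths of the next level, where single vertices are the subpaths of level $h$. Its end portals are $p(A)$ and $p(A')$, where $A$ and $A'$ are the children containing its first and last vertices. The cyclic word of $V$ lists the subpaths of level 1. The two lists in the signature condition coincide, and the closed segments have the sizes of the chains of $H$.

Each level multiplies lengths by $1+3\eta$ in (3), and by at most $1+\eta$ through rounding. Over all levels, the factor is at most $e^{4\eta h}\le1+\gamma$. Apart from this factor, a nominal length is a sum of connecting edges, of terms $4D_{j+1}$ for runs of level $j$, and of terms $2D_h$ for runs of level $h$. We charge these terms to the edges of the chain.

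Let $(u,v)$ be such an edge and let $i=i(u,v)$. It gives a connecting edge of length at most $c(u,v)+2D_{i+1}$ in a word of level $i-1$. At each level $j\ge i$, one subpath ends at $u$ and another begins at $v$. Charge to $(u,v)$ the two runs at these ends and, if $j<h$, the two connecting edges to the end portals, each of length at most $D_{j+1}$. Every term is charged in this way. The edge receives at most

$$c(u,v)+2D_{i+1}+10\sum_{j=i}^hD_{j+1}+4D_h\le c'(u,v),$$

because the sum over $j$ is at most $3D_{i+1}$.

The terms of an open segment are among those of the chain $P$ containing it. Its nominal length is thus at most $(1+\gamma)c'(P)\le74n\Delta$, so all words are valid. □

## 2. The approximation algorithm

The algorithm takes a precision $\gamma$ and a nondecreasing function $\varphi:[0,\infty)\to[0,\infty]$. The *cost* of a plan is the sum of $\varphi$ over the nominal lengths of its closed segments.

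**Step 1 (Decomposition).** Construct the random cells of Section 1.1.

**Step 2 (Optimization).** Compute a plan of least cost. If no plan has finite cost, stop.

**Step 3 (Tour construction).** Convert the plan into a tour by Proposition 2.

Any tour returned satisfies the cardinality constraints. By Propositions 2 and 3, the returned tour $\widehat H$ also satisfies

$$\sum_{P\text{ chain of }\widehat H}\varphi(c(P))\ \le\sum_{P\text{ chain of }H}\varphi\big((1+\gamma)c'(P)\big) \tag{4}$$

for every tour $H$ that meets the cardinality constraints. A tour is returned whenever the right-hand side is finite for some such $H$. The tour $H$ may depend on the random cells.

We now explain Step 2 and analyze two choices of $\gamma$ and $\varphi$.###  2.1 Step 2: Optimization

**Proposition 4.** A plan of least cost can be computed in $\exp\big((2^d\gamma^{-1}\log n)^{O(d)}\big)$ arithmetic operations.

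**Proof.** There are $O(K\eta^{-1}\log n)$ buckets meeting $[0,n]$, and $|\Lambda|=O(\eta^{-2}\log n)$. Hence a signature has $(K\eta^{-1}\log n)^{O(1)}$ entries. By induction, the output of a cell $C$ has at most $|C|$ labels and total size $|W\cap C|$. Each entry is therefore at most $n$.

Let $F(C,\sigma)$ be the least cost of the part of a plan in $C$ and its descendants, given that the output of $C$ has signature $\sigma$. At level $h$, this is zero for the signature of the fixed output and infinite otherwise.

For any other cell, build its words one label at a time. A state records:

- for each child, the signature of the labels of that child used so far;
- the signature of the labels determined by the finished words;
- the first and current portals of the unfinished word, and whether it has been cut yet;
- for its first segment and its current segment, the size contributed by each child, and the multiplicity of each allowance and of each possible connecting edge.

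A transition starts a word, appends a label, or finishes a word. The state suffices to test validity, to pay for a segment when it closes, and to find the label of a finished word. For $V$ there is one word, and finishing it joins the current segment to the first.

Compute least cost paths from the empty state. At each state with no unfinished word, add $\sum_AF(A,\sigma_A)$, where $\sigma_A$ is the signature recorded for child $A$. Taking minima gives the values $F(C,\sigma)$ and, at $V$, the least cost of a plan. The words are recovered by backtracking.

A state consists of $(K\eta^{-1}\log n)^{O(1)}$ integers, each $O(n)$, and there are at most $n(h+1)$ cells. The bound follows from $\eta^{-1}=O(4^d\gamma^{-1}\log n)$. □

### 2.2 Arbitrary black vertices

**Theorem 1.** Let $0<\varepsilon\le1$. Given a feasible BWTSP instance of doubling dimension at most $d$, one can compute in $\exp\big((2^d\varepsilon^{-1}\log n)^{O(d)}\big)$ operations a tour satisfying all cardinality constraints. With probability at least $1/2$:

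i) its length is at most $(1+\varepsilon)z^*$;

ii) its chains longer than $(1+\varepsilon)L$ have total length at most $\varepsilon z^*$, and there are at most $\varepsilon|B|$ of them.

In particular, when $L=\infty$ the tour is always feasible.

**Proof.** Take $\gamma=\varepsilon^3/24$. Let $\varphi(x)=x$ for $x\le(1+\varepsilon)L$, and $\varphi(x)=2x/\varepsilon$ otherwise.

For a chain $P$ of a fixed optimal tour, put

$$Y(P)=(1+\gamma)c'(P)-c(P)\le\gamma c(P)+2\big(c'(P)-c(P)\big).$$

Applying (2) to the whole tour gives $\mathbb E\sum_PY(P)\le3\gamma z^*$. Thus $\sum_PY(P)\le6\gamma z^*$ with probability at least $1/2$.

If $c(P)+Y(P)>(1+\varepsilon)L$, then $Y(P)>\varepsilon c(P)$, so that $c(P)+Y(P)\le2Y(P)/\varepsilon$. In all cases,

$$\varphi\big(c(P)+Y(P)\big)\le c(P)+4Y(P)/\varepsilon^2 .$$

The right-hand side of (4) is therefore at most $(1+\varepsilon)z^*$, which proves i). The chains longer than $(1+\varepsilon)L$ have total length at most $(\varepsilon/2)(1+\varepsilon)z^*\le\varepsilon z^*$. Since $z^*\le|B|L$, there are at most $\varepsilon|B|$ of them. □

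### 2.3 Length constraints

Exceptions arise because a few optimal chains may cross cell boundaries very often. When $\Delta/L$ is moderate, such a chain is likely to have many others of almost the same shape, and these can share its work. Assume that $L$ is finite. Let $\theta=\max\{1,\Delta/L\}$ and let $s\ge50$ be an integer. Fix an optimal tour $H^*$.

Independently of the random cells, partition $V$ into at most $J=\lceil(4\theta s^2)^d\rceil$ *zones* of diameter at most $L/s^2$. Partition the positive integers into consecutive *ranges* $[a,a+g]$, where $g=\lfloor a/(sJ)\rfloor$.

Divide the white vertices of each chain of $H^*$ greedily into maximal consecutive *blocks* of length at most $L/s$. Each block except the last, together with the next edge, is longer than $L/s$. A chain thus has at most $s$ blocks. The *anchor* of a block is a zone containing the largest number of its vertices.

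Two chains are in the same *family* if they have equally many blocks and, for every $j$, their $j$th blocks have the same initial zone, final zone, anchor, size range, and length rounded up to a multiple of $L/s^2$. There are $O(sJ\log n)$ relevant ranges. The number of families is therefore at most a number

$$T=(\theta s\log n)^{O(ds)},\qquad T\ge\theta,$$

that can be computed without knowing $H^*$.

**Lemma 2.** Let $\gamma=1/(32s^3T)$. With probability at least $1/2$, there is a tour $H$ satisfying the cardinality constraints such that $c'(H)\le(1+48/s)z^*$, and $c'(P)\le(1+48/s)L$ for every chain $P$ of $H$.

**Proof.** For a chain $P$ of $H^*$, put $X(P)=c'(P)-c(P)$. Since $\Delta/n\le L$, (2) gives $\mathbb E\,X(P)\le\gamma L$. By Markov's inequality and a union bound, with probability at least $1/2$,

$$\sum_PX(P)\le4\gamma z^*\qquad\text{and}\qquad\sum_{P\in\mathcal F}X(P)\le\frac{|\mathcal F|L}{8s^3}\ \text{ for every family }\mathcal F. \tag{5}$$

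Assume (5). By Lemma 1, $c'$ exceeds $c$ by at most $\gamma\theta L\le L/s^2$ on each edge. Call a chain *bad* if $X(P)>L/s^2$, and *good* otherwise. A bad chain has at least one block.

*Choice of helpers.* Let $P_j$ be the $j$th block of a bad chain $P$. Divide it greedily into $M$ subpaths of $c'$-length at most $L/s$. Then $M\le2+sX(P)/L$. We assign $M+4$ good chains of the same family to this block as *helpers*. As $P$ is bad, $M+4\le7s^2X(P)/L$. Hence $P$ and the helpers of all its blocks number at most $8s^3X(P)/L$. By (5), all helpers can be chosen distinct.

Let $R_1,\dots,R_{M+4}$ be the $j$th blocks of the helpers of $P_j$. Let $[a,a+g]$ be their size range and $A$ their anchor. We redistribute the vertices of $P_j,R_1,\dots,R_{M+4}$ so that every chain keeps its size.

*The bad chain.* Let $P$ follow $R_1$ in place of $P_j$. If $|R_1|\ge|P_j|$, it serves only $|P_j|$ of these vertices. Otherwise it needs at most $g$ more. The block $R_2$ has at least $sg$ vertices in $A$, and $c'(R_2)\le2L/s$. Some $g$ of these vertices thus form a path of $c'$-length at most $2L/s^2$. Since $R_1$ meets $A$, the missing vertices can be taken from this path by a detour of $c'$-length at most $6L/s^2$.

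We also have $c'(R_1)\le c(P_j)+2L/s^2$. When all blocks have been replaced, each of the at most $s+1$ edges outside the blocks has had its ends moved within their zones. Its new $c'$-length exceeds its old length by at most $3L/s^2$. The new chain therefore has $c'$-length at most

$$c(P)+8L/s+3(s+1)L/s^2\le c(P)+14L/s.$$

*The helpers.* The $M$ subpaths of $P_j$ and the unused parts of $R_1$ and $R_2$ form $M+2$ paths, possibly empty. List them alternately with $R_3,\dots,R_{M+4}$. Every listed path has $c'$-length at most $2L/s$, and the list has exactly $\sum_{k=1}^{M+4}|R_k|$ vertices. Cut it into consecutive intervals of sizes $|R_1|,\dots,|R_{M+4}|$, one for each helper.

An interval has at most $2a$ vertices, and each $R_k$ has at least $a$. An interval therefore meets at most three of $R_3,\dots,R_{M+4}$, and at most seven listed paths in all. Any two vertices of these $j$th blocks are within $c'$-distance $4L/s$. A helper can thus pass through its old block and serve its interval by a detour of $c'$-length at most $7\cdot2L/s+8\cdot4L/s=46L/s$.

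*Total length.* Delete all unserved occurrences, using the triangle inequality for $c'$. The $c'$-length of every resulting chain exceeds its original length by at most $47L/s$. At most $8s^3\sum_PX(P)/L$ chains have been modified. By (5),

$$c'(H)\le z^*+(1+376s^2)\sum_PX(P)\le(1+48/s)z^*.\qquad\square$$

**Theorem 2.** Let $0<\varepsilon\le1$. Consider a feasible BWTSP instance with finite $L$ and doubling dimension at most $d$, and let $\theta=\max\{1,\Delta/L\}$. In $\exp\big((2^d\theta\varepsilon^{-1}\log n)^{O(d^2/\varepsilon)}\big)$ operations one can find, with probability at least $1/2$, a tour of length at most $(1+\varepsilon)z^*$ in which every chain has size at most $Q$ and length at most $(1+\varepsilon)L$. If the black vertices occupy $k$ locations, then $\theta\le k$.

**Proof.** Take $s=\lceil50/\varepsilon\rceil$ and $\gamma$ as in Lemma 2. Let $\varphi(x)=x$ for $x\le(1+\varepsilon)L$, and $\varphi(x)=\infty$ otherwise. Since $(1+\gamma)(1+48/s)\le1+\varepsilon$, the guarantee follows by applying (4) to the tour of Lemma 2. The running time follows from Proposition 4.

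The chains of a feasible tour connect the $k$ black locations, so any two of them are within distance $(k-1)L$. Each white vertex is within distance $L/2$ of a black vertex. Hence $\Delta\le kL$. □

For fixed $d$ and $\varepsilon$, the running time is quasi-polynomial whenever $k$ is polylogarithmic in $n$, regardless of $|B|$ and $Q$. The case $k=1$ is the unit demand VRP with a route length bound and an arbitrary limit on the fleet. The capacity and the fleet limit are then respected exactly, and the length bound within a factor $1+\varepsilon$.

## 3. Hardness results

We now show that the dimension assumption cannot be dropped, and that the exceptions in Theorem 1 cannot be removed in general. The lower bounds also exclude randomized quasi-polynomial schemes, unless every problem in NP has a randomized quasi-polynomial algorithm.

### 3.1 Cardinality constraints

The first reduction adapts the encoding used for 4-Partition by Garey and Johnson (1979). It starts from the following result of Petrank (1994). Consider three disjoint sets $X_1,X_2,X_3$, each indexed by $1,\dots,m$, and a set of triples in $X_1\times X_2\times X_3$ in which every element occurs one, two or three times. For some constant $\delta>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\delta)m$ disjoint triples.

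**Theorem 3.** There is a constant $\varepsilon_0>0$ such that approximating the BWTSP within $1+\varepsilon_0$ is NP-hard, even when $L=\infty$, the distances are those of a star with unit edges, and all black vertices lie at the center.

**Proof.** Let there be $t\le3m$ triples. We create $4t$ *items*, each with a vector in $\mathbb Z^7$. Write $e_1,\dots,e_7$ for the unit vectors and let $(w_1,w_2,w_3)=(1,1,-2)$.

- A triple $(x_1,x_2,x_3)$ gives one item with vector $-\sum_{k=1}^3(e_k+x_ke_{k+3})$.
- An element $x$ of $X_k$ gives as many items as it has occurrences, each with vector $e_k+xe_{k+3}$. One of them is *flagged* by adding $w_ke_7$.

All vectors together sum to zero. Four of them sum to zero exactly when they represent a triple and its three elements, and the element items are all flagged or all unflagged.

Encode a vector $v$ by the integer $f(v)=\sum_jv_j(10m)^{j-1}$. Each coordinate of a sum of four vectors has absolute value less than $10m$. Hence four codes sum to zero only if the vectors do.

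Let $A=10\max|f(v)|$ and $Q=4A$. Put $t$ black vertices at the center. For each item, create a leaf holding $A+f(v)$ white vertices. The instance has polynomial size and $|W|=Qt$, so every chain has size exactly $Q$.

If $m$ disjoint triples exist, group them with the flagged items, and group the other triples with the unflagged items. This gives a tour of length $8t$.

Conversely, given a feasible tour, join each chain to the leaves that it visits. If this bipartite graph on $5t$ nodes has $\kappa$ components, the tour has length at least $2(5t-\kappa)$. The number of white vertices in a component is a positive multiple of $4A$, and each leaf holds between $0.9A$ and $1.1A$. A component thus has at least four leaves. If it has exactly four, their codes sum to zero.

Let $\kappa_4$ count the components with four leaves. Then $\kappa\le(4t+\kappa_4)/5$. These components miss at most $t-\kappa_4$ flagged items of $X_1$, so they yield at least $m-(t-\kappa_4)$ disjoint triples. If at most $(1-\delta)m$ disjoint triples exist, then $t-\kappa_4\ge\delta t/3$. The tour then has length at least

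$$8t+\tfrac25(t-\kappa_4)\ge8t(1+\delta/60).\qquad\square$$

### 3.2 Length constraints

In the Euclidean plane, exceptions are already unavoidable when $\varepsilon<\sqrt2-1$. Take $W=\emptyset$, $L=1$ and distinct integer points. A tour without exceptions is a Hamiltonian cycle of a grid graph, which is NP-hard to find (Itai, Papadimitriou and Szwarcfiter 1982). In three dimensions, no constant relaxation of $L$ suffices.

**Theorem 4.** There is a constant $\varepsilon_1>0$ such that the following task is NP-hard for every constant $\rho\ge1$. Given a feasible BWTSP instance in Euclidean $\mathbb R^3$, find a tour of length at most $(1+\varepsilon_1)z^*$ in which every chain has size at most $Q$ and length at most $\rho L$.

**Proof.** For some $\delta>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\delta$ (Alimonti and Kann 2000). Let $G_0$ be cubic, with $\nu$ vertices, $\mu=3\nu/2$ edges, and minimum cover size $\tau\ge\nu/2$.

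*Construction.* As in the standard reduction to Steiner trees, form a graph $G_1$ whose nodes are a root $o$, the vertices of $G_0$, and the edges of $G_0$. Call the latter *terminals*. Join each vertex of $G_0$ to $o$ and to its three incident terminals.

Replace each of the $4\nu$ edges of $G_1$ by two parallel paths of two *wires* each. Call the old nodes *sources* and the $8\nu$ middle nodes *sinks*. The resulting graph is connected, has $16\nu$ wires, and has even degrees.

Let $Q=2\mu$ and $L=4$. Define the *supply* of a sink to be $-Q$, and that of a source $v$ to be $Q\deg(v)/2+b(v)$. Here $b$ equals $1$ at terminals, $-\mu$ at $o$, and $0$ elsewhere. The supplies sum to zero.

Fix a small constant $\zeta\in(0,1/4)$. Take the least integers $M>8\rho/\zeta$ and $Z\ge12\nu M/\zeta$. Place the sources at distinct points $(iM,0,0)$ and the sinks at distinct points $(0,jM,Z)$, with integers $1\le i,j\le8\nu$. Draw the wires as straight segments. Along a wire, the horizontal displacement is at most $\zeta$ times the change in height.

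At each height $1,\dots,Z-1$ of each wire, put a *station* of one black vertex and $Q$ white vertices. At each node, put $24\nu$ black vertices, and a number of white vertices equal to $24\nu Q$ plus the supply. The instance has polynomial size.

*Upper bound on $z^*$.* A minimum cover gives a tree of $G_1$ with $\mu+\tau$ edges connecting the terminals to $o$. Send one unit from each terminal to $o$ along this tree.

Start with flow $Q/2$ from source to sink on every wire. For a tree edge carrying $a\le Q/2$ units from $u$ to $v$, choose one of its two sinks. Replace the wire from $u$ to this sink by three copies with flows $Q/2$, $a$ and $0$. Reduce the flow from $v$ to this sink to $Q/2-a$. We obtain an Eulerian multigraph with $19\nu+2\tau$ edges, in which the net outflow at each node equals its supply.

Follow an Euler tour, and let the *load* be the number of white vertices served since the last black vertex. Travel along each edge with load $Q/2+y\in[0,Q]$, where $y$ is its signed flow in the direction of travel. Share the stations of a tripled wire cyclically among its three copies.

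At a station or node entered with load $\ell$ and left with load $\ell'$, serve $Q-\ell$ white vertices, one black vertex, and $\ell'$ white vertices. By flow conservation, each node is left with exactly $Q$ unused white vertices per unused black vertex. Insert these as chains of length zero. Every chain has size $Q$ and length at most $3(1+\zeta)\le L$. The instance is thus feasible, and

$$z^*\le(1+\zeta)Z(19\nu+2\tau). \tag{6}$$

*Recovering a cover.* Let $H$ be a tour whose chains have size at most $Q$ and length at most $4\rho$. Suppose that an edge of $H$ joins points of the wires $(i,j)$ and $(i',j')$, and that one end has height $tZ$. A node is regarded as lying on each of its wires. At height $tZ$ the two wires are within distance $8\rho$, and they differ by the vector $((1-t)(i-i')M,\ t(j-j')M,\ 0)$. Hence $i=i'$ if $t\le1-\zeta$, and $j=j'$ if $t\ge\zeta$.

Take a height $z\in[\zeta Z,(1-\zeta)Z]$ with $z-\tfrac12$ an integer. Group the stations below $z$ with the sources of their wires, and those above $z$ with the sinks. By the preceding paragraph, an edge of $H$ joins different groups exactly when it crosses height $z$, and it then lies on a single wire. Let $x_e$ be the number of these edges on wire $e$. The sum of $x_e$ at each node is even.

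A wire has $x_e=0$ for at most one choice of $z$, since otherwise some of its stations would be disconnected from the rest. Thus at least $(1-2\zeta)Z-1-16\nu\ge(1-3\zeta)Z$ choices of $z$ have $x_e\ge1$ for all $e$. An edge is at least as long as the number of these heights that it crosses. We can therefore find such a choice with

$$\sum_ex_e\le\frac{c(H)}{(1-3\zeta)Z}. \tag{7}$$

A subpath of $H$ with $r$ black vertices has at most $Q(r+1)$ white vertices. Sum this bound over the maximal subpaths in the groups of a node set $S$. It shows that the total supply of $S$ is at most $Q/2$ times the sum of $x_e$ over the wires leaving $S$.

Call an edge of $G_1$ *bought* if the sum of $x_e$ at one of its sinks is at least 4. Let $S$ consist of a component of the bought edges and all sinks with both neighbors in it. Every wire leaving $S$ has $x_e=1$. The total supply of $S$ is $Q/2$ times the number of these wires, plus the sum of $b$ over the component. The latter sum is therefore at most zero.

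It follows that every terminal lies in the component of $o$. The vertices of $G_0$ in this component form a cover $U$, and at least $\mu+|U|$ edges are bought. Summing over the sinks gives $\sum_ex_e\ge19\nu+2|U|$.

If $c(H)\le(1+\varepsilon_1)z^*$, then (6) and (7) give

$$19\nu+2|U|\le\alpha(19\nu+2\tau),\qquad\text{where }\alpha=\frac{(1+\varepsilon_1)(1+\zeta)}{1-3\zeta}.$$

Since $\nu\le2\tau$, we obtain $|U|\le(1+20(\alpha-1))\tau$. This is at most $(1+\delta)\tau$ for sufficiently small $\varepsilon_1$ and $\zeta$, which do not depend on $\rho$. □

## 4. Conclusions

We have given randomized quasi-polynomial approximation schemes for the undirected BWTSP in fixed doubling dimension. They satisfy the cardinality constraints exactly, even when every chain must be full. The length constraints hold within a factor $1+\varepsilon$ for all but an $\varepsilon$ fraction of the chains, and for every chain when the black vertices occupy polylogarithmically many locations. Under the complexity assumption of Section 3, neither the dimension restriction nor the exceptional chains can be dispensed with in general.

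The running times are not polynomial, and the results do not improve the approximation ratio in general metrics. We leave open whether the planar BWTSP with $L=\infty$ and arbitrary $Q$ and $B$ has a polynomial time scheme, and whether Theorem 4 holds in the plane.

## References

Alimonti, P., V. Kann. 2000. Some APX-Completeness Results for Cubic Graphs. *Theoretical Computer Science* 237, 123–134.

Arora, S. 1998. Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems. *Journal of the ACM* 45, 753–782.

Bartal, Y., L.-A. Gottlieb, R. Krauthgamer. 2016. The Traveling Salesman Problem: Low-Dimensionality Implies a Polynomial Time Approximation Scheme. *SIAM Journal on Computing* 45, 1563–1581.

Bhattacharya, B., Y. Hu, A. Kononov. 2007. Approximation Algorithms for the Black and White Traveling Salesman Problem. In *Computing and Combinatorics*, Lecture Notes in Computer Science 4598, Springer, Berlin, 559–567.

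Das, A., C. Mathieu. 2015. A Quasipolynomial Time Approximation Scheme for Euclidean Capacitated Vehicle Routing. *Algorithmica* 73, 115–142.

Garey, M.R., D.S. Johnson. 1979. *Computers and Intractability*. Freeman, San Francisco.

Ghiani, G., G. Laporte, F. Semet. 2005. The Black and White Traveling Salesman Problem. Publication CRT-2005-03, Centre de recherche sur les transports, Montréal.

Gouveia, L., M. Leitner, M. Ruthmair. 2017. Extended Formulations and Branch-and-Cut Algorithms for the Black-and-White Traveling Salesman Problem. *European Journal of Operational Research* 262, 908–928.

Haimovich, M., A.H.G. Rinnooy Kan. 1985. Bounds and Heuristics for Capacitated Routing Problems. *Mathematics of Operations Research* 10, 527–542.

Itai, A., C.H. Papadimitriou, J.L. Szwarcfiter. 1982. Hamilton Paths in Grid Graphs. *SIAM Journal on Computing* 11, 676–686.

Jayaprakash, A., M.R. Salavatipour. 2023. Approximation Schemes for Capacitated Vehicle Routing on Graphs of Bounded Treewidth, Bounded Doubling, or Highway Dimension. *ACM Transactions on Algorithms* 19(2).

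Mathieu, C., H. Zhou. 2023. A PTAS for Capacitated Vehicle Routing on Trees. *ACM Transactions on Algorithms* 19(2).

Monroe, M., D.M. Mount. 2021. A PTAS for the Min-Max Euclidean Multiple TSP. arXiv:2112.04325.

Muter, İ. 2015. A New Formulation and Approach for the Black and White Traveling Salesman Problem. *Computers & Operations Research* 53, 96–106.

Petrank, E. 1994. The Hardness of Approximation: Gap Location. *Computational Complexity* 4, 133–157.

Talwar, K. 2004. Bypassing the Embedding: Algorithms for Low Dimensional Metrics. In *Proceedings of the 36th ACM Symposium on Theory of Computing*, 281–290.

Wang, Z. 2026. Improved Approximation for Unsplittable Capacitated Vehicle Routing Using Quota Trees. arXiv:2610.28501.

Zhao, J., M. Xiao. 2026. Tight Approximations for Fixed-Order Vehicle Routing with Stochastic Demands. arXiv:2610.16802.
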